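# On approximation with compactly supported tight wavelet frames without oversampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study best $n$-term approximation in $L_p(\mathbb R^d)$, $1<p<\infty$, from a dyadic tight wavelet frame with finitely many bounded, compactly supported generators. The frame is not oversampled, and no condition is placed on its vanishing moments. Let $1/\tau=\alpha/d+1/p$. Suppose that $d=1$, or that the frame is built with finite masks from one compactly supported refinable function, or that $\tau\ge1$. We prove that the Besov space $B^\alpha_\tau(L_\tau)$, in its homogeneous version inside $L_p$, equals the corresponding approximation space if and only if it contains the generators and $\alpha$ is less than the order of local polynomial reproduction. The same criterion decides when it is the space of $\ell_\tau$-sparse frame expansions. In the remaining case, generators in $B^\alpha_1(L_1)$ suffice. For spline framelets this removes both the oversampling and the positivity of the fundamental function from a theorem of Gribonval and Nielsen.

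## 1. Introduction

A tight wavelet frame can have very smooth generators and only one vanishing moment. The canonical coefficients of a smooth function then decay slowly. Since the frame is redundant, the function may still have a sparse expansion, and we want to know when it does.

Gribonval and Nielsen [11] studied this for framelet systems $X(\Psi)$ built from the B-spline of order $r$. Their Theorem 4.1 identifies the approximation spaces with interpolation spaces between $L_p$ and Besov spaces for all smoothness orders $\alpha<r$. It requires an even oversampling ratio and a fundamental function $\Theta\ge c>0$. For $X(\Psi)$ itself, their Theorem 4.2 requires $\alpha$ to be below the number of vanishing moments. In [11, §5] they ask whether the oversampling can be removed, and settle this for some special systems.

Borup, Gribonval and Nielsen [2] extended the theory to bi-frames in $\mathbb R^d$. Their general results keep the same alternative: either vanishing moments limit $\alpha$, or an MRA based system is oversampled. Further results on oversampled systems are in [3], and Ehler [10] treats nonseparable bi-frames under moment conditions. In the Hilbert spaces $H^s$, Han and Shen [14] obtain frames without vanishing moments, for systems that include the shifts of a scaling function.

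We show that for tight frames with bounded, compactly supported generators, neither oversampling nor moment conditions are needed. We obtain the exact range of $\alpha$ for all such frames on the line, for all MRA based ones in any dimension, and for all of them when $\tau\ge1$. Otherwise we obtain a sufficient condition. We do not treat bi-frames.

The new ingredient is the direct estimate. In [11] a wavelet is written as a finite sum of framelets from one scale, which can be impossible without half-integer shifts [11, Example 5.3]. We use all coarse scales at once. A function in the range of a partial sum operator of the frame has boundedly many terms on each scale, with geometrically decaying coefficients. We prove that sums of such functions approximate a smooth orthonormal wavelet. A perturbation argument of the kind used by Petrushev [22] then gives the direct estimate.

Section 2 contains definitions and preliminary lemmas. Section 3 proves the approximation result just described. The main theorem is stated and proved in Section 4. Section 5 gives two examples and an open question, and Section 6 concludes.

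## 2. Tight frames and nonlinear approximation

### 2.1. Tight wavelet frames

Let $L_c$ be the space of bounded, compactly supported measurable functions on $\mathbb R^d$. Put $T_yg=g(\cdot-y)$ and $D_jg=g(2^j\cdot)$. Let $\mathcal R$ be the ring of complex Laurent polynomials in $d$ variables. For $a=\sum a_kz^k$ write $a(T)=\sum a_kT_k$.

Except in Section 5.1, $\Psi=\{\psi^1,\dots,\psi^L\}\subset L_c$ and
$$X(\Psi)=\{2^{jd/2}D_jT_k\psi^\ell:\ j\in\mathbb Z,\ k\in\mathbb Z^d,\ 1\le\ell\le L\}$$
is a tight frame for $L_2$ with bound $1$. We call $j$ the **level** of a frame element. Replacing $k$ by $k/R$ gives the oversampled system $X_R(\Psi)$.

We call the frame **MRA based** if there is a compactly supported $\phi\in L_2$ such that $\phi$ and all $\psi^\ell$ are finite linear combinations of the functions $\phi(2\cdot-k)$. Stability of the shifts of $\phi$ is not required.

Let $P_jg$ be the part of the canonical frame expansion of $g$ coming from levels $<j$, and put $P=P_0$. The operator $I-P$ involves only levels $\ge0$. Hence $P$ commutes with integer shifts, and there is an integer $A$ such that $\langle Pg,h\rangle=0$ whenever the supports of $g$ and $h$ have distance at least $A$. For $g\in L_c$, a level $j<0$ contributes $O(2^{jd})$ uniformly to $Pg$, so $PL_c\subset L_c$. Moreover,
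$$P_j=D_jPD_{-j},\qquad 0\le P\le P_1,\qquad \int Pg=\int g\quad(g\in L_c).\tag{2.1}$$
For the last identity, Bessel's inequality applied to $\chi_{[0,1]^d}$ forces $\int\psi^\ell=0$. Thus $g-Pg$ is an $L_2$-convergent series of functions with mean zero and support in a fixed bounded set.

Kernels will always be taken in $L_c$. So $\ker P$ consists of the $g\in L_c$ orthogonal to all frame elements of negative level. We put
$$M_j=P_jL_c,\qquad N=\{\theta\in L_c:\theta\perp\ker P\}.$$

The next lemma is in the spirit of results that recover a multiresolution structure from a wavelet system [13, 19].

**Lemma 2.1.** *On each bounded cube, the frame elements of negative level span a finite-dimensional space. There are finitely many $u_i,v_i\in L_c$ such that*
$$Pg=\sum_i\sum_{k\in\mathbb Z^d}\langle g,T_ku_i\rangle T_kv_i.\tag{2.2}$$
*A locally bounded function is orthogonal to $\ker P$ if and only if it agrees on each bounded cube with a finite combination of frame elements of negative level.*

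*Proof.* The compression of $P$ to $L_2([0,n)^d)$ has trace at most $Cn^d\sum_{j<0}2^{jd}$. Fix $\varepsilon>0$ and let $\nu(n)$ count its eigenvalues above $\varepsilon$. By dilation, the corresponding count for $P_1$ is $\nu(2n)$. The compression of $P_1-P$ has rank at most $Cn^d$. Therefore $\nu(2n)\le\nu(n)+Cn^d$, and
$$\nu(2^m)\le\nu(1)+C2^{md}.$$
On a union of integer unit cubes with mutual distance at least $A$, the compression of $P$ is a direct sum of equivalent blocks. Hence $\nu(2^m)\ge\lfloor2^m/(A+1)\rfloor^d\nu(1)$. Letting $m\to\infty$ bounds $\nu(1)$ independently of $\varepsilon$.

So the compression to $[0,1)^d$ has finite rank. Its range $U$ is the span of the restricted frame elements of negative level. By shift invariance, the corresponding space on $k+[0,1)^d$ is $T_kU$. This proves the first claim. Since $P$ vanishes on the orthogonal complement of $\bigoplus_kT_kU$, formula (2.2) holds with $\{u_i\}$ an orthonormal basis of $U$ and $v_i=Pu_i$.

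Finally, let $h\perp\ker P$ and let $\Omega$ be a bounded cube. Subtract from $\chi_\Omega h$ its orthogonal projection onto the span of the negative level elements restricted to $\Omega$. The remainder $g$ lies in $\ker P$, so $\|g\|_2^2=\langle h,g\rangle=0$. The converse is immediate. $\square$

**Definition 2.2.** The **order of polynomial reproduction** $r(\Psi)$ is the largest integer $r$ such that all polynomials of total degree $<r$ are orthogonal to $\ker P$.

By Lemma 2.1, these polynomials are locally finite combinations of frame elements of negative level, and $r(\Psi)<\infty$. By (2.1), $r(\Psi)\ge1$.

Let $K=[0,3)^d$, and let $\mathcal Q_j=\{2^{-j}(k+K):k\in\mathbb Z^d\}$ be the cubes of level $j$. For fixed $\kappa\in\{0,1,2\}^d$, the cubes with $k\equiv(-1)^j\kappa\pmod3$ form a **grid**: each level tiles $\mathbb R^d$ and is obtained by bisecting the previous one. This is the three lattice decomposition [20].

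For $Q\in\mathcal Q_j$, let $U(Q)$ be the span of the restrictions to $Q$ of the frame elements of level $<j$. Since $P$ commutes with integer shifts, every $U(Q)$ is the image of $U(K)$ under the affine change of variables taking $K$ to $Q$.

### 2.2. Nonlinear approximation with dictionaries

Fix $1<p<\infty$. For a dictionary $\mathcal D\subset L_p$, let $\Sigma_n(\mathcal D)$ be the set of combinations of at most $n$ elements. Let $\sigma_n(f,\mathcal D)_p$ be the distance from $f$ to this set. The approximation space $\mathcal A^\gamma_q(L_p,\mathcal D)$ has the quasi-norm
$$\|f\|_p+\Big(\sum_{n\ge1}\big(n^\gamma\sigma_n(f,\mathcal D)_p\big)^q\frac1n\Big)^{1/q},$$
with a supremum if $q=\infty$.

We use the $L_p$ normalization $g_{j,k}=2^{jd/p}D_jT_kg$ and write $S_gc=\sum c_{j,k}g_{j,k}$. For a finite set $F$ of generators, $S_F$ is the sum of these operators, with one sequence per generator.

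**Lemma 2.3.** *(i) Let $\Omega$ be a fixed cube, $\mathcal F$ a set of $n$ cubes of the form $2^{-j}(k+\Omega)$, and $1\le v<\infty$. Then*
$$\Big\|\sum_{Q\in\mathcal F}|Q|^{-1/v}\chi_Q\Big\|_v\le Cn^{1/v}.$$

*(ii) If $F\subset L_c$ is finite and $0<\tau<p$, then $S_F:\ell_\tau\to L_p$ is bounded, with unconditional convergence. Keeping the $n$ largest coefficients leaves an error that is at most $Cn^{1/p-1/\tau}\|c\|_{\ell_\tau}$ and is $o(n^{1/p-1/\tau})$.*

*Proof.* This argument is standard; compare [6]. Cubes of one size have bounded overlap, so at each point the sum in (i) is at most a constant times its largest term. Its $v$-th power is therefore at most $C\sum|Q|^{-1}\chi_Q$. Integration proves (i).

By (i), the terms whose coefficients have rank in $(m,2m]$ contribute at most $Cc_m^*m^{1/p}$, where $c^*$ is the decreasing rearrangement. Sum over $m=2^in$, using $c_m^*\le m^{-1/\tau}\|c\|_{\ell_\tau}$ and $c_m^*=o(m^{-1/\tau})$. $\square$

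The sparsity space is $\mathcal K^\tau_\tau(L_p,X(\Psi))=S_\Psi(\ell_\tau)$, with the quotient quasi-norm. The definition in [11] uses $L_p$-limits of finite sums. It gives the same space, because $S_\Psi$ is bounded on $\ell_t$ for $\max(1,\tau)<t<p$, and closed balls of $\ell_\tau$ are weakly compact in $\ell_t$.

### 2.3. Besov spaces and interpolation

Let $\omega_l(f,t)_u$ be the $l$-th modulus of smoothness in $L_u$. Let $B^s_q(L_u)$ be the usual Besov space defined by it, with any $l>s$. From now on
$$\alpha>0,\qquad 1/\tau=\alpha/d+1/p,\qquad \mu=\min(1,\tau).$$
Let $B^\alpha$ be the space of $f\in L_p$ with
$$|f|_{B^\alpha}^\tau=\sum_{j\in\mathbb Z}2^{j\alpha\tau}\omega_l(f,2^{-j})_\tau^\tau<\infty,\qquad l>\alpha.$$
We do not require $f\in L_\tau$. This is also how the identities of [11] must be read on the whole line, since the quasi-norm of $\mathcal K^\tau_\tau$ is invariant under $f\mapsto f_{j,0}$.

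We use four classical facts.

* **(F1)** Let $E(f,Q)_u$ be the distance in $L_u(Q)$ from $f$ to the polynomials of degree $<l$. For $0<u<\infty$, Whitney's theorem gives $\omega_l(f,2^{-j})_u^u\asymp\sum_{Q\in\mathcal Q_j}E(f,Q)_u^u$; see [9].
* **(F2)** Let $W=\{w^e\}$ generate a sufficiently smooth, compactly supported orthonormal wavelet basis [4]. Then $S_W:\ell_\tau\to B^\alpha$ is an isomorphism [6, 7]. We put $\|f\|_{B^\alpha}=\|S_W^{-1}f\|_{\ell_\tau}\asymp|f|_{B^\alpha}$.
* **(F3)** Suppose $\sigma_n(f,\mathcal D)_p\le Cn^{-\alpha/d}|f|_{B^\alpha}$ on $B^\alpha$ and $|f|_{B^\alpha}\le Cn^{\alpha/d}\|f\|_p$ on $\Sigma_n(\mathcal D)$. Then $\mathcal A_q^{\gamma/d}(L_p,\mathcal D)=(L_p,B^\alpha)_{\gamma/\alpha,q}$ for $0<\gamma<\alpha$ and $0<q\le\infty$ [8, Chapter 7, Theorem 9.1].
* **(F4)** For $\beta>\alpha$, $(L_p,B^\beta)_{\alpha/\beta,\tau}=B^\alpha$ [6, 7].

Let $\|g\|_*$ be the supremum of $\|S_gc\|_{B^\alpha}$ over finitely supported $c$ with $\|c\|_{\ell_\tau}\le1$. Its $\mu$-th power is subadditive.

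**Lemma 2.4.** *If $s>\alpha$ and $g\in B^s_\infty(L_\tau)$ is supported in $[-n,n]^d$, then $\|g\|_*\le C_n\|g\|_{B^s_\infty(L_\tau)}$.*

*Proof.* The Sobolev embedding gives $g\in L_p$. Let $f_j=\sum_kc_{j,k}g_{j,k}$. Bounded overlap of the supports yields
$$2^{i\alpha}\omega_l(f_j,2^{-i})_\tau\le C_n\|g\|_{B^s_\infty(L_\tau)}\|c_{j,\cdot}\|_{\ell_\tau}\min\{2^{(i-j)\alpha},2^{-(i-j)(s-\alpha)}\}.$$
The last factor decays geometrically in $|i-j|$. Apply Young's inequality if $\tau\ge1$, and the $\tau$-triangle inequality otherwise. $\square$

## 3. Approximating an orthonormal wavelet in the framelet system

We work under either of the following hypotheses.

* **(H1)** $\Psi\subset B^\alpha_u(L_u)$, where $u=\max(1,\tau)$.
* **(H2)** $\Psi\subset B^\alpha$, $\alpha<r(\Psi)$, and either $d=1$ or the frame is MRA based.

Let $\mathcal M$ be the linear span of $\bigcup_{J\ge0}M_J$. This section proves the following.

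**Theorem 3.1.** *Assume (H1) or (H2). The basis in (F2) can be chosen so that for every $w\in W$ and $\varepsilon>0$ there is $v\in\mathcal M$ with $\|w-v\|_*<\varepsilon$.*

Under (H1) we use duality. The principle that smoothness forces approximation power is known for refinable spaces [23]. The difficulty here is that the spaces $M_J$ need not be nested, and may be smaller than the compactly supported part of the underlying refinable spaces.

Call an operator $P$ on $L_c$ a **low-pass operator** if it has the form (2.2) and satisfies (2.1), where now $P_j:=D_jPD_{-j}$. Define $M_j$ and $N$ as before.

For a distribution $f$ and $\theta\in L_c$, let $F_\theta$ be the distribution $\varphi\mapsto f(\varphi*\theta)$. When $F_\theta$ is a continuous function, put $f(\theta)=F_\theta(0)$. Then $f(T_y\theta)=F_\theta(y)$.

**Proposition 3.2.** *Let $P$ be a low-pass operator. Let $f$ be a distribution such that $F_\theta$ is continuous for all $\theta\in\bigcup_{j\in\mathbb Z}M_j$. If $f(\theta)=0$ for all $\theta\in\bigcup_{j\ge0}M_j$, then $f=0$.*

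We defer the proof to the end of the section. Two lemmas come first. The first uses the submultiplicativity familiar from joint spectral radii [17].

**Lemma 3.3.** *If $0<u<\infty$ and $\Psi\subset B^\alpha_u(L_u)$, then $\Psi\cup N\subset B^s_\infty(L_u)$ for some $s>\alpha$.*

*Proof.* For $g\in U(K)$ let $\epsilon_j(g)^u=\sum_QE(g,Q)_u^u$, summed over the cubes obtained by bisecting $K$ exactly $j$ times. If $\epsilon_0(g)=0$, then every $\epsilon_j(g)=0$. Since $U(K)$ is finite-dimensional, there is a least constant $\rho_j$ with $\epsilon_j\le\rho_j\epsilon_0$.

As $g|_Q\in U(Q)$, rescaling gives $\rho_{i+j}\le\rho_i\rho_j$. By (F1), $2^{j\alpha}\epsilon_j(g)\to0$ for each $g$. By finite dimensionality, $2^{j\alpha}\rho_j\to0$. Submultiplicativity now gives $\rho_j\le C2^{-js}$ for some $s\in(\alpha,l)$.

Each $\psi^\ell$ restricts to an element of $U(Q)$ on every $Q\in\mathcal Q_1$, and only finitely many of these restrictions are nonzero. Thus (F1) gives $\omega_l(\psi^\ell,2^{-j})_u\le C2^{-js}$.

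By Lemma 2.1, each $\theta\in N$ agrees with a finite combination $h$ of frame elements on the $2l$-neighbourhood of its support. Hence $\omega_l(\theta,t)_u\le\omega_l(h,t)_u$ for $t\le1$. $\square$

Since supports are compact, Hölder's inequality shows that (H1) and (H2) each imply $\Psi\subset B^s_\infty(L_\tau)$ for some $s>\alpha$. It also shows that each hypothesis persists when $\alpha$ is increased slightly, with $p$ fixed.

**Lemma 3.4.** *For a low-pass operator, $M_j\subset N$ for all $j\le0$. There is a nonzero $a\in\mathcal R$ with $a(T)N\subset M_0$.*

*Proof.* For $j\le0$ we have $0\le P_j\le P$. Thus $\ker P\subset\ker P_j$, and symmetry of $P_j$ gives $M_j\subset N$.

Choose an orthonormal basis $e_1,\dots,e_n$ for the span of the restrictions to $[0,1)^d$ of all integer shifts of the $u_i$ and $v_i$. The finite combinations of the $T_ke_i$ form a module $\mathcal U\cong\mathcal R^n$, and $L_c=\mathcal U\oplus(\mathcal U^\perp\cap L_c)$. The operator $P$ maps into $\mathcal U$ and vanishes on the second summand. In particular, $N\subset\mathcal U$.

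On $\mathcal U$, $P$ is a matrix $H(z)$ over $\mathcal R$ that is Hermitian on the unit torus. Write $\det(t-H)=t^mq(t)$, where $q\in\mathcal R[t]$ and $a:=q(0)\ne0$. Diagonalizing at each point of the torus shows that $Hq(H)=0$.

For $\theta\in N$, the function $q(H)\theta$ therefore lies in $\ker P$. It also lies in $a(T)\theta+M_0\subset N$. So it is zero, and $a(T)\theta\in M_0$. $\square$

*Proof of Theorem 3.1 under (H1).* By Lemma 3.3 there is $s>\alpha$ such that $E=B^s_u(L_u)$ contains $N$, and hence every $M_j$. Choose $W\subset E$. Let $E_c$ be the compactly supported part of $E$.

By Lemma 2.4 and Hölder's inequality, $\|g\|_*\le C_n\|g\|_E$ when $g$ is supported in $[-n,n]^d$. Define a seminorm on $E_c$ by
$$\nu(g)=\inf\Big\{\sum_{n\ge1}2^nC_n\|g_n\|_E:\ g=\sum g_n\text{ (finite sum)},\ \operatorname{supp}g_n\subset[-n,n]^d\Big\}.$$
Since $\sum2^{-n\mu}<\infty$, we have $\|g\|_*\le C\nu(g)$. It suffices to show that $\mathcal M$ is $\nu$-dense in $E_c$.

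Let $f$ be a linear functional with $|f|\le\nu$ that vanishes on $\mathcal M$. It is $E$-continuous on functions with a fixed support, so it restricts to a distribution. Translation is continuous in $E$. Thus for $\theta\in E_c$ the function $y\mapsto f(T_y\theta)$ is continuous, and it represents $F_\theta$ because $\varphi*\theta=\int\varphi(y)T_y\theta\,dy$.

By Proposition 3.2, $f$ vanishes on $C_c^\infty$. By mollification it vanishes on $E_c$. The Hahn–Banach theorem gives the density. $\square$

*Proof of Theorem 3.1 under (H2).* Put $r=r(\Psi)$. We first construct an operator
$$\Pi g=\sum_i\sum_k\langle g,T_k\eta_i\rangle T_k\theta_i,\qquad \eta_i\in L_c,\quad\theta_i\in N,\tag{3.1}$$
with finitely many indices $i$, that reproduces the polynomials of degree $<r$.

**The case $d=1$.** The module $\mathcal U/N$ is torsion free. Indeed, if $b(T)\theta\in N$ with $b\neq0$, and $g\in\ker P$, then $b(z)\sum_k\langle\theta,T_kg\rangle z^k=0$, so $\theta\perp g$. Since $\mathcal R$ is a principal ideal domain, $N$ is a direct summand of $\mathcal U$.

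Let $\Pi$ be the orthogonal projection $L_c\to\mathcal U$ followed by a module projection onto $N$. It has the form (3.1). For $g\in L_c$, the function $g-\Pi^*g$ is orthogonal to $N\supset M_0$, so it lies in $\ker P$. For a polynomial $q$ of degree $<r$ this gives
$$\langle q-\Pi q,g\rangle=\langle q,g-\Pi^*g\rangle=0.$$

**The MRA based case.** Choose $\theta\in M_0$ with $\int\theta=1$. The closed span $V$ of the integer shifts of $\phi$ contains all frame elements of negative level, and hence contains $\theta$. By [1], $\hat\theta=\rho\hat\phi$ with $\rho$ periodic. As $\hat\theta$ is entire, $\rho\ne0$ almost everywhere. Thus the shifts of $\theta$ also span a dense subspace of $V$.

For $h\in L_c$, the bracket product
$$[h,\theta](\xi)=\sum_{n\in\mathbb Z^d}\hat h(\xi+2\pi n)\overline{\hat\theta(\xi+2\pi n)}$$
is a trigonometric polynomial. Define $g\in L_c$ by $\hat g=[\theta,\theta]\hat h-[h,\theta]\hat\theta$. Then $[g,\theta]=0$, so $g\perp V$ and $Pg=0$. Therefore $\hat g(\xi)=O(|\xi|^r)$ at the origin.

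Take $h(x)=e^{2\pi in\cdot x}b(x)$, where $n\in\mathbb Z^d\setminus\{0\}$ and $b$ is the tensor product B-spline of order $r$. Then
$$\hat h(\xi)=O(|\xi|^r),\qquad [h,\theta](\xi)=\hat b(\xi)\overline{\hat\theta(\xi+2\pi n)}+O(|\xi|^r).$$
It follows that $\hat\theta(\xi+2\pi n)=O(|\xi|^r)$. These are the Strang–Fix conditions [24]. So (3.1) reproduces polynomials of degree $<r$ if we use the single function $\theta$ and any $\eta\in L_c$ with $\overline{\hat\eta}\,\hat\theta=1+O(|\xi|^r)$. In this case $\Pi L_c\subset M_0$.

**The error estimate.** Put $\Pi_J=D_J\Pi D_{-J}$. By Lemma 3.3, choose $s\in(\alpha,r)$ with all $\theta_i\in B^s_\infty(L_\tau)$. We claim that for $h\in C^r$ supported in a fixed cube, and $J\ge0$,
$$\|h-\Pi_Jh\|_{B^s_\infty(L_\tau)}\le C2^{-J(r-s)}\|h\|_{C^r}.\tag{3.2}$$

Normalize $\|h\|_{C^r}=1$. Let $Q$ be a dyadic cube of side $2^{-J}$, and let $q$ be the Taylor polynomial of $h$ of degree $<r$ at a point of $Q$. Then $h-\Pi_Jh=(h-q)-\Pi_J(h-q)$.

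Within distance $r2^{-J}$ of $Q$, the first term is $O(2^{-Jr})$, and its $r$-th differences with step $y$ are $O(|y|^r)$. There the second term is a combination of boundedly many $D_JT_k\theta_i$, with coefficients $O(2^{-Jr})$. Consequently
$$\|\Delta_y^r(h-\Pi_Jh)\|_{L_\tau(Q)}\le C|Q|^{1/\tau}2^{-Jr}(2^J|y|)^s,\qquad |y|\le2^{-J}.$$
Sum the $\tau$-th powers over the $O(2^{Jd})$ relevant cubes. For larger $y$ use $\|h-\Pi_Jh\|_\tau\le C2^{-Jr}$. This proves (3.2).

**Conclusion.** Choose $W\subset C^r$. In the MRA based case, $v=\Pi_Jw\in M_J$ works for large $J$, by (3.2) and Lemma 2.4.

If $d=1$, write the polynomial of Lemma 3.4 as $a=(1-z)^m\tilde a$, normalized so that $\tilde a(1)=1$. Choose $w$ with at least $m$ vanishing moments. Then $w=w_0^{(m)}$ with $w_0$ compactly supported. The functions
$$h_J=2^{Jm}D_Ja(T)D_{-J}w_0$$
have supports in a fixed interval and converge to $w$ in $C^r$. Moreover,
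$$\Pi_Jh_J=2^{Jm}D_Ja(T)\Pi D_{-J}w_0\in M_J.$$
By (3.2) and Lemma 2.4, $\|w-\Pi_Jh_J\|_*\to0$. $\square$

For Proposition 3.2 we need an algebraic lemma. Its core is a known fact about subvarieties invariant under a power map (see Hindry [15]). We include a proof.

**Lemma 3.5.** *Let $\mathcal I\subset\mathcal R$ be a nonzero ideal such that $a(z^2)\in\mathcal I$ implies $a\in\mathcal I$, where $z^2=(z_1^2,\dots,z_d^2)$. Then $\mathcal I$ contains a product $\prod_{i=1}^m(z^{k_i}-1)$ with all $k_i\in\mathbb Z^d\setminus\{0\}$.*

*Proof.* Let $Z\subsetneq(\mathbb C^*)^d$ be the zero set of $\mathcal I$, and let $[n]$ denote the map $z\mapsto z^n$. This map is finite, so it takes irreducible closed sets to irreducible closed sets of the same dimension.

If $a$ vanishes on $[2]Z$, then a power of $a(z^2)$ lies in $\mathcal I$. So a power of $a$ lies in $\mathcal I$, and $a$ vanishes on $Z$. Thus $Z\subset[2]Z$.

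Each irreducible component $Z_i$ therefore lies in some $[2]Z_{\sigma(i)}$. Iterating $\sigma$ leads to a cycle. Hence each component lies in $[2^t]Y$ for some $t$ and some component $Y$ with $Y\subset[n]Y$, where $n\ge2$. By dimension, $Y=[n]Y$. By the Nullstellensatz, it suffices to show that such a $Y$ lies in a set $\{z^k=1\}$ with $k\ne0$.

Let $e=\dim Y$, and order the variables so that $z_1,\dots,z_e$ are algebraically independent on $Y$. The polynomials in $z_1,\dots,z_{e+1}$ vanishing on $Y$ are the multiples of one irreducible polynomial $b$, which is not a monomial. Let $\Lambda\subset\mathbb Z^{e+1}$ be generated by the differences of its exponents.

If $n'$ is a power of $n$, then $b(z)$ divides $b(z^{n'})$. So does $b(\zeta z)$, for every vector $\zeta$ of $n'$-th roots of unity. By degree, at most $n'$ of these irreducible polynomials are pairwise nonproportional. Two of them are proportional exactly when the corresponding characters $\lambda\mapsto\zeta^\lambda$ agree on $\Lambda$. The number of classes is thus the size of the image of $\Lambda$ modulo $n'$, which is at least $c\,(n')^{\operatorname{rank}\Lambda}$.

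Letting $n'\to\infty$ gives $\Lambda=\mathbb Zk$ for some $k\neq0$. So $b$ is a monomial times a polynomial in $z^k$. Then $z^k$ takes finitely many values on $Y$, and by irreducibility it is a constant $y$. Invariance gives $y^n=y$. Hence $z^{(n-1)k}=1$ on $Y$. $\square$

*Proof of Proposition 3.2.* We use induction on $d$. Let $\mathcal N$ be the space of distributions satisfying the hypotheses. It is invariant under integer shifts. Since $D_JM_j=M_{j+J}$, it is also invariant under $f\mapsto f\circ D_J$ for $J\ge0$.

**Step 1: a difference equation.** Consider the ideal
$$\mathcal I=\{a\in\mathcal R:\ f(a(T)\theta)=0\text{ for all }f\in\mathcal N,\ \theta\in M_j,\ j\le0\}.$$
It is nonzero by Lemma 3.4. If $\check a(z)=a(z^2)$ belongs to $\mathcal I$, then
$$f(a(T)\theta)=(f\circ D_1)(\check a(T)D_{-1}\theta)=0,$$
so $a\in\mathcal I$. By Lemma 3.5, $\mathcal I$ contains some $b=\prod_{i=1}^m(z^{k_i}-1)=\sum b_nz^n$.

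**Step 2: a differential equation.** Let $f\in\mathcal N$, $\theta\in M_j$ and $J\ge j\ge0$. Apply the elements $z^kb\in\mathcal I$ to $f\circ D_J$ and $D_{-J}\theta$. This gives
$$\sum_nb_nF_\theta(y+2^{-J}n)=0,\qquad y\in2^{-J}\mathbb Z^d.$$
For $\varphi\in C_c^\infty$, summation by parts yields
$$2^{-Jd}\sum_{y\in2^{-J}\mathbb Z^d}F_\theta(y)\,2^{Jm}\sum_nb_n\varphi(y-2^{-J}n)=0.$$
Write $\partial_k=k\cdot\nabla$. Since $F_\theta$ is continuous, letting $J\to\infty$ gives $\partial_{k_1}\cdots\partial_{k_m}F_\theta=0$ as a distribution.

Now take $\theta=2^{jd}D_j\theta_0$, where $\theta_0\in M_0$ has integral $1$. Then $F_\theta\to f$ as $j\to\infty$. Therefore $\partial_{k_1}\cdots\partial_{k_m}f=0$.

**Step 3: an invariant direction.** Suppose $f\ne0$. Let $i$ be least with $\partial_{k_1}\cdots\partial_{k_i}f=0$, and put
$$f^\sharp=\prod_{t<i}(T_{k_t}-I)(f\circ D_J)\in\mathcal N.$$
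Up to a dilation and a nonzero factor, $f^\sharp$ is a difference quotient of $f$ that tends to $\partial_{k_1}\cdots\partial_{k_{i-1}}f\ne0$ as $J\to\infty$. Fix $J$ with $f^\sharp\ne0$. Each $T_k-I$ is $\partial_k$ composed with convolution by a compactly supported measure. Hence $\partial_{k_i}f^\sharp=0$.

If $d=1$, then $f^\sharp$ is a nonzero constant. This contradicts $f^\sharp(\theta_0)=0$.

**Step 4: reduction of the dimension.** Let $d>1$. We integrate out one variable, as in the projection method [12]. Changes of variables in $GL_d(\mathbb Z)$ preserve the class of low-pass operators. We may therefore assume that $k_i$ is parallel to the last coordinate axis. Then $f^\sharp=f'\otimes1$ with $f'\ne0$.

Put $\pi g=\int g\,dx_d$ and $\iota_jh=h\otimes2^j\chi_{[0,2^{-j})}$. Define $P'=\pi P\iota_0$. This operator has the form (2.2), with generators $\pi u_i$ and $\pi v_i$, and it preserves integrals. Its dilates are $P'_j=\pi P_j\iota_j$.

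Since $P_1$ commutes with half-integer shifts, we also have $P'_1=\pi P_1\iota_0$. Thus for $j=0,1$,
$$\langle P'_jh,h\rangle=\lim_{n\to\infty}\frac1n\big\langle P_j(h\otimes\chi_{[0,n)}),h\otimes\chi_{[0,n)}\big\rangle.$$
Hence $0\le P'\le P'_1$, and $P'$ is a low-pass operator on $\mathbb R^{d-1}$.

Its spaces satisfy $M'_j\subset\pi M_j$. For $\theta\in M_j$, the distribution $F_\theta$ associated with $f^\sharp$ equals $F'_{\pi\theta}\otimes1$, where $F'$ is associated with $f'$. So $f'$ satisfies the hypotheses for $P'$. By induction $f'=0$, a contradiction. $\square$

## 4. Jackson and Bernstein inequalities

We can now state the main result. Equalities of spaces include equivalence of quasi-norms.

**Theorem 4.1.** *Let $X(\Psi)$ be a tight wavelet frame for $L_2(\mathbb R^d)$ with finitely many bounded, compactly supported generators. Let $1<p<\infty$, $\alpha>0$ and $1/\tau=\alpha/d+1/p$. Consider the statements*

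* **(a)** $\mathcal K^\tau_\tau(L_p,X(\Psi))=B^\alpha$;
* **(b)** $\mathcal A^{\alpha/d}_\tau(L_p,X(\Psi))=B^\alpha$;
* **(c)** $\Psi\subset B^\alpha$ *and* $\alpha<r(\Psi)$.

*Then the following hold.*

1. *If $d=1$, or the frame is MRA based, or $\tau\ge1$, then (a), (b) and (c) are equivalent. For $\tau\ge1$ they are equivalent to $\Psi\subset B^\alpha$ alone.*
2. *In all cases, each of (a) and (b) implies (c). For $\tau<1$, both hold if $\Psi\subset B^\alpha_1(L_1)$.*
3. *Under (H1) or (H2), the sparse coefficients in (a) can be chosen to depend linearly on the function, and*
$$\mathcal A_q^{\gamma/d}(L_p,X(\Psi))=(L_p,B^\alpha)_{\gamma/\alpha,q},\qquad0<\gamma<\alpha,\quad0<q\le\infty.\tag{4.1}$$

In the setting of [11] this gives the following, with no condition on $\Theta$, on vanishing moments, or on the parity of $R$.

**Corollary 4.2.** *Let $X(\Psi)$ be any tight framelet system with polynomial masks based on the univariate B-spline of order $r$. For every integer $R\ge1$, $0<\gamma<\alpha<r$ and $0<q\le\infty$,*
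$$\mathcal A^\gamma_q(L_p,X_R(\Psi))=(L_p,B^\alpha)_{\gamma/\alpha,q},\qquad\mathcal K^\tau_\tau(L_p,X_R(\Psi))=B^\alpha.$$
*For $\alpha\ge r$, both (a) and (b) fail.*

Section 4.1 gives the inverse estimate and Section 4.2 the direct estimate. Section 4.3 shows that $\alpha<r(\Psi)$ is necessary and assembles the proofs.

### 4.1. Bernstein inequality

For splines the next inequality is [11, Proposition 4.4]. For refinable functions with a local linear independence property it is due to Jia [16]. We use the ring decomposition customary in such proofs [7, 16], with Lemma 2.1 in place of linear independence.

**Proposition 4.3.** *If $\Psi\subset B^\alpha$, then $|f|_{B^\alpha}\le Cn^{\alpha/d}\|f\|_p$ for all $f\in\Sigma_n(X(\Psi))$.*

*Proof.* Fix a representation of $f$ with at most $n$ terms. By (F1), it suffices to estimate
$$\Gamma=\sum_Q|Q|^{-\alpha\tau/d}E(f,Q)_\tau^\tau$$
over one of the $3^d$ grids. Put $b(Q)=|Q|^{-\alpha\tau/d}\int_Q|f|^\tau$. Note that $b(Q)\le Cb(Q')$ when $Q'$ is the parent of $Q$.

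Call a cube of level $j$ *marked* if it meets the support of a term of level $j$. There are $O(n)$ marked cubes. Call a cube *bad* if it contains a marked cube, and *good* otherwise.

If $Q$ is good, then $f|_Q\in U(Q)$. The subcubes of $Q$ then contribute at most $Cb(Q)$ to $\Gamma$. For $Q=K$ this holds because $U(K)$ is finite-dimensional and consists of restrictions of functions in $B^\alpha$. The general case follows by rescaling.

A good cube with no bad ancestor has $f=0$ on it. Every other good cube lies in a good child of a bad cube. Therefore
$$\Gamma\le C\sum_{Q\text{ bad}}b(Q).$$

Call a bad cube a *node* if it is marked or has at least two bad children. Let $\mathcal F$ consist of the nodes and their children. Then $\#\mathcal F\le Cn$. The bad cubes that are not nodes split into maximal chains $Q_1\subset\dots\subset Q_m$ of successive ancestors of a node $Q_0$. Either $Q_m\in\mathcal F$ or the chain is infinite.

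Consider a finite chain. Every marked subcube of $Q_m$ lies in $Q_0$. So on $Q_m\setminus Q_0$ the function $f$ agrees with some $h\in U(Q_m)$. Since $1-\alpha\tau/d=\tau/p$,
$$b(Q_i)\le|Q_i|^{\tau/p}\|h\|_\infty^\tau+2^{-i\alpha\tau}b(Q_0).\tag{4.2}$$
Finite dimensionality gives $\|h\|_\infty^\tau\le C_0|Q_m|^{-1}\int_{Q_m}|h|^\tau$. If $C_02^{-md}\le1/2$, then $Q_0$ carries at most half of this integral. In that case $|Q_m|^{\tau/p}\|h\|_\infty^\tau\le2C_0b(Q_m)$, and summing (4.2) gives
$$\sum_{i=1}^mb(Q_i)\le C\big(b(Q_m)+b(Q_0)\big).$$
Otherwise $m$ is bounded, and the same estimate is immediate. For an infinite chain, $f=0$ on every $Q_i\setminus Q_0$, so the sum is at most $Cb(Q_0)$.

Thus $\Gamma\le C\sum_{Q\in\mathcal F}b(Q)$. The exponent conjugate to $p/\tau$ is $v=d/(\alpha\tau)$. Hölder's inequality and Lemma 2.3(i) give
$$\sum_{Q\in\mathcal F}b(Q)\le\|f\|_p^\tau\Big\|\sum_{Q\in\mathcal F}|Q|^{-1/v}\chi_Q\Big\|_v\le Cn^{\alpha\tau/d}\|f\|_p^\tau.\qquad\square$$

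### 4.2. Sparse expansions and the Jackson inequality

We first show that a system generated by an element of $\mathcal M$ can be rewritten sparsely in the frame.

**Lemma 4.4.** *For $v\in\mathcal M$ there is a bounded linear operator $A_v:\ell_\tau\to\ell_\tau$ such that $S_v=S_\Psi A_v$.*

*Proof.* We may assume $v=P_Jg$ with $J\ge0$ and $g\in L_c$. Let $p'$ be conjugate to $p$. Since $P_J$ commutes with integer shifts,
$$v_{j,k}=P_{J+j}g_{j,k}=\sum_{n>-J}\sum_{k',\ell}\big\langle g_{j,k},2^{(j-n)d/p'}D_{j-n}T_{k'}\psi^\ell\big\rangle\,\psi^\ell_{j-n,k'}.$$
For fixed $n$, regard these coefficients as a matrix with columns indexed by $(j,k)$. Its entries are $O(2^{-nd/p'})$. Each column has $O(1)$ nonzero entries, and each row has $O(2^{nd})$. The constants may depend on $g$ and $J$.

For $\tau\le1$, its norm on $\ell_\tau$ is therefore $O(2^{-nd/p'})$. For $\tau>1$, Schur's test bounds the norm by
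$$C2^{-nd/p'}2^{nd(1-1/\tau)}=C2^{-n\alpha}.$$
The sum over $n>-J$ defines a bounded operator $A_v$. The identity $S_v=S_\Psi A_v$ holds on unit vectors, and extends to $\ell_\tau$ by Lemma 2.3(ii). $\square$

**Proposition 4.5.** *Under (H1) or (H2), $S_\Psi:\ell_\tau\to B^\alpha$ is bounded and has a bounded linear right inverse. In particular (a) holds, and*
$$\sigma_n(f,X(\Psi))_p\le Cn^{-\alpha/d}|f|_{B^\alpha},\qquad f\in B^\alpha.$$

*Proof.* Boundedness follows from Lemmas 3.3 and 2.4. By Theorem 3.1, choose $v^e\in\mathcal M$ with $\sum_e\|w^e-v^e\|_*^\mu\le1/2$. For $f\in B^\alpha$ with wavelet coefficients $c^e(f)$, put
$$Gf=\sum_eS_{v^e}c^e(f).$$
Then $\|f-Gf\|_{B^\alpha}^\mu\le\frac12\|f\|_{B^\alpha}^\mu$. The Neumann series shows that $G$ is invertible on $B^\alpha$. By Lemma 4.4,
$$f=S_\Psi\Big(\sum_eA_{v^e}\,c^e(G^{-1}f)\Big).\tag{4.3}$$
This gives the right inverse. The Jackson inequality follows from Lemma 2.3(ii). $\square$

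### 4.3. Where polynomial reproduction is needed

**Proposition 4.6.** *There are $f\in C_c^\infty$ and $c>0$ such that $\sigma_n(f,X(\Psi))_p\ge cn^{-r(\Psi)/d}$ for all $n\ge1$.*

*Proof.* Put $r=r(\Psi)$. There are a monomial $q$ of degree $r$ and a function $g\in\ker P$ with $\langle q,g\rangle\ne0$. Choose $f\in C_c^\infty$ equal to $q$ on $[0,1]^d$, and a cube $\Omega$ containing the support of $g$.

The function $D_JT_kg$ is orthogonal to all frame elements of level $<J$ and to all polynomials of degree $<r$. In particular,
$$\langle q,D_JT_kg\rangle=2^{-J(r+d)}\langle q,g\rangle.$$

For large $J$, choose at least $c2^{Jd}$ disjoint cubes $2^{-J}(k+\Omega)$ in $[0,1]^d$. A frame element of level $\ge J$ meets boundedly many of them. Take $2^{Jd}\asymp n$ with a sufficiently large constant. Then, for any $h\in\Sigma_n(X(\Psi))$, at least half of the cubes meet no term of $h$ of level $\ge J$.

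On each such cube $Q$, testing $f-h$ against $D_JT_kg$ gives $\|f-h\|_{L_p(Q)}\ge c2^{-Jr}2^{-Jd/p}$. Summing $p$-th powers proves the claim. $\square$

*Proof of Theorem 4.1.* Either of (a) and (b) implies $\Psi\subset B^\alpha$. Either also implies $\sigma_n(f,X(\Psi))_p=o(n^{-\alpha/d})$ for $f\in C_c^\infty$. For (a) this is Lemma 2.3(ii), and for (b) it follows from monotonicity of $\sigma_n$. Proposition 4.6 now gives $\alpha<r(\Psi)$, so (c) holds.

Assume (H1) or (H2). Proposition 4.5 gives (a) and the linear choice of coefficients. Propositions 4.3 and 4.5, with (F3), give (4.1). The hypothesis also holds for some $\beta>\alpha$. So (4.1) for $\beta$, together with (F4), gives (b).

Finally, (c) is (H2) when $d=1$ or the frame is MRA based. Hypothesis (H1) says $\Psi\subset B^\alpha$ when $\tau\ge1$, and $\Psi\subset B^\alpha_1(L_1)$ when $\tau<1$. All three assertions follow. $\square$

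*Proof of Corollary 4.2.* The generators satisfy $\omega_r(\psi^\ell,t)_1\le Ct^r$. If $\tau\ge1$, they also satisfy $\omega_1(\psi^\ell,t)_\tau\le Ct^{1/\tau}$, and $\alpha<1/\tau$. So (H1) holds for every $\alpha<r$.

Since $X(\Psi)\subset X_R(\Psi)$, the Jackson inequality and the embedding $B^\alpha\hookrightarrow\mathcal K^\tau_\tau$ pass to $X_R(\Psi)$. The reverse embedding follows from Lemma 2.4, applied to the functions $T_{m/R}\psi^\ell$ with $0\le m<R$. The Bernstein inequality for $X_R(\Psi)$ and $\alpha<r$ is [11, Proposition 4.4]. Now apply (F3).

Frame elements of negative level are polynomials of degree $<r$ on $[0,1)$. Thus $r(\Psi)\le r$, which gives the last statement. $\square$

## 5. Additional results and an open question

### 5.1. Tightness cannot be dropped

Take $d=3$, $p=6$ and $\alpha=5/2$, so that $\tau=1$. We construct a wavelet Riesz basis with $C_c^\infty$ generators for which (a) fails.

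In each $w^e$, replace $x_1$ by a $2$-Lipschitz function of $x_1$ that is constant near every integer and uniformly close to the identity. Mollify, and restore the zero integral with a small bump supported away from the planes $x_1\in\mathbb Z$. The resulting functions $\psi^e\in C_c^\infty$ satisfy $\partial\psi^e/\partial x_1=0$ on these planes. They have supports in a fixed cube and are arbitrarily close to $w^e$ in $C^{1/2}$.

By the vaguelette estimate [21], a function with mean zero, fixed support and small $C^{1/2}$ norm generates a wavelet system with small Bessel bound. Hence we can make $X(\Psi)$ a Riesz basis of $L_2$.

For $0\ne\eta\in C_c^\infty(\mathbb R^2)$, put
$$\lambda(f)=\int\frac{\partial f}{\partial x_1}(0,x')\,\eta(x')\,dx'.$$
Then $|\lambda(w^e_{j,k})|\le C2^{3j/2}\min(1,2^{-2j})\le C$. By (F2), these values define a bounded functional on $B^{5/2}$. It agrees with the formula on $C_c^\infty$, where wavelet expansions converge in $C^1$. This functional is nonzero and annihilates $X(\Psi)$. By Lemma 2.4 it annihilates $\mathcal K^1_1(L_6,X(\Psi))$.

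### 5.2. The fundamental function can vanish

In [11, §5.3] it is left open whether $\Theta\ge c>0$ holds for every spline framelet system. It does not, so removing this hypothesis enlarges the class covered. The example adapts the classical stretched Haar frame [18].

Let $m^0(z)=((1+z)/2)^r$. Let $m^1,\dots,m^L$ be polynomial masks that, together with $m^0$, satisfy the Unitary Extension Principle. Put
$$c(z)=\frac{1+z+z^2}3,\qquad\tilde m^\ell(z)=c(z)^rm^\ell(z^3),\qquad\Theta(\xi)=|c(e^{-i\xi})|^{2r}.$$
We have $c(z^2)^rm^0(z)=c(z)^rm^0(z^3)$. For $z=e^{-i\xi}$ it follows that
$$\Theta(2\xi)m^0(z)\overline{m^0(\pm z)}+\sum_{\ell=1}^L\tilde m^\ell(z)\overline{\tilde m^\ell(\pm z)}
=c(z)^r\overline{c(\pm z)^r}\sum_{\ell=0}^Lm^\ell(z^3)\overline{m^\ell(\pm z^3)}.$$
The right side is $\Theta(\xi)$ for the plus sign and $0$ for the minus sign. By the Oblique Extension Principle [5], the masks $\tilde m^\ell$ define a tight spline framelet system. Its fundamental function vanishes at $\pm2\pi/3$, and Corollary 4.2 applies to it.

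### 5.3. The remaining case

Suppose that $d\ge2$, $\tau<1$ and the frame is not MRA based. We have proved that (c) is necessary for (a) and (b), and that $\Psi\subset B^\alpha_1(L_1)$ is sufficient. We do not know whether (c) is sufficient.

## 6. Conclusion

Under (H1) or (H2), a tight frame with bounded, compactly supported generators has the same approximation spaces (4.1) as a smooth orthonormal wavelet basis, even if it has only one vanishing moment. Formula (4.3) gives the sparse expansion, and keeping its $n$ largest terms attains the rate $n^{-\alpha/d}$ on $B^\alpha$. Unlike the finite rewriting rule of [11], this expansion uses a Neumann series and all coarser scales, and our choice of it depends on $p$ and $\alpha$.
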